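# Difference-in-Differences When No Unit Remains Untreated and Doses Are Sample Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences designs where each of $G$ units receives a strictly positive dose, and that dose is a population share seen only through a binomial sample of $n$ individuals. We assume parallel trends across doses, a known bound on slopes, and sampling errors independent of outcomes given the dose. For every $n$ and every dose distribution, we find the exact worst-case width of the identified set for the weighted average slope. With a bounded outcome variance and a dose density that behaves like a known power of the dose, we also find its minimax rate of estimation. For such densities and $n\to\infty$, we obtain two exact constants. One is the threshold at which the absence of quasi-untreated units becomes detectable, provided the expected number of zero counts diverges. The other is the length of the shortest uniformly valid confidence interval when outcomes are unrelated to doses, provided $\log n=o(\log G)$. With uniform doses and $\log G\ll n=G^{o(1)}$, both are governed by $\zeta/(n\log G)$, where $\zeta\approx5.78$ is the squared first zero of the Bessel function $J_0$.

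## 1 Introduction

We consider heterogeneous adoption designs (HADs), where a policy reaches all units at the same date but with different intensities. As no unit stays untreated, de Chaisemartin, Ciccia, D'Haultfœuille and Knau (2024, hereafter CCDK) take as controls a quasi-untreated group (QUG), made of the units whose dose is close to zero. They show that this identifies a weighted average slope (WAS), they estimate it at the rate $G^{-2/5}$, and they test whether a QUG exists. Each step requires knowing which units have a dose close to zero.

In many HADs, the dose is a share that must itself be estimated. Card (1992) uses a household survey to compute each state's share of teenage workers affected by a minimum-wage increase. Duggan and Scott Morton (2010) use a survey to compute each drug's Medicare market share. When a share is computed from $n$ individuals, some treated units look untreated, and no observed dose lies strictly between $0$ and $1/n$. In relative terms, the sampling error is largest for the very units that serve as controls.

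This paper asks how close to untreated a control group can be made when doses are sample shares. The obvious candidates are the units with a sample share of zero. With uniformly distributed doses, their average true dose is $1/(n+2)$. One can do better by pooling the counts of many units, and we determine by how much. Throughout, we assume binomial sampling independent of outcomes given the dose, parallel trends across doses, and slopes bounded by a known constant $M$.

### Identification and estimation

Let $\ell_n$ be the largest value of the lowest dose that is compatible with the distribution of the counts. We show that the WAS is identified up to $\pm M\ell_n/E[D]$, where $D$ is the true dose. For every $n$ and every dose distribution, this is attained when outcomes are independent of counts. The number $\ell_n$ is the smallest node of a Gauss quadrature. With uniform doses it is of order $1/n^2$, rather than $1/n$.

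We then derive the minimax rate for all $(G,n)$, when the outcome's variance is bounded and the dose density is of order $x^{a-1}$ near zero and at most of that order elsewhere, for some $a\ge1$. In the leading case where $a=1$ and the conditional mean of the outcome has a bounded second derivative, the rate $G^{-2/5}$ is attainable if and only if $n$ is at least of order $G^{1/5}$. A local linear regression on the sample shares needs $n$ to be at least of order $G^{2/5}$.

### Exact constants for inference and for testing that there is a QUG

Our main results hold when $n\to\infty$ and the ratio of the dose density to $x^{a-1}$ is bounded, bounded away from zero, and convergent at zero, with $a$ known. They involve an explicit function $\delta(t)$. It equals $\zeta_a/n^2$ when $t\ge n\log4$, and it is equivalent to $\zeta_a/(nt)$ when $t=o(n)$. Here, $\zeta_a$ is the squared first zero of the Bessel function $J_{a-1}$.

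First, if $G/n^a\to\infty$, then $\delta(\log(G/n^a))$ is a sharp threshold for testing that there is a QUG. A lowest dose exceeding it by any fixed percentage is detected with probability tending to one. A lowest dose falling short of it by any fixed percentage can escape every test.

Second, given a bound on the outcome's variance, we propose a confidence interval for the WAS that is valid in finite samples for every dose distribution, with or without a QUG. If $\log n=o(\log G)$, its half-length is asymptotically at most $M\delta(\log G)/E[D]$. No interval with the same validity improves on that constant when outcomes are independent of doses. When $n$ is a power of $G$ below $G^{1/(a+2)}$, our upper and lower bounds on the length differ by an explicit factor, and we do not close that gap.

### Related literature and organization of the paper

CCDK and Callaway, Goodman-Bacon and Sant'Anna (2021) treat doses as observed. Chen, Gu and Kwon (2025) study regressions on attributes measured with Gaussian noise. Eckles, Ignatiadis, Wager and Wu (2020) consider discontinuity designs with a noisy running variable. Like them, we choose weights on the observed variable for the weights they induce on the latent one. As in Armstrong and Kolesár (2018), our interval accounts for the worst-case bias.

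The closest results concern binomial mixtures without an outcome. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) estimate the mixing distribution in Wasserstein distance. Lee and Kennedy (2026) find a three-regime minimax rate for a smooth mixing density at an interior point. Our Theorem 2 uses the same spectral method, for a regression function at the boundary and without smoothness of the density. Lin, He, Liang and Chen (2026) obtain rates and uniformly valid intervals for the mass above a threshold. They also describe a result of Zhang and coauthors: $E[(1-D)^N]$ can be consistently estimated if and only if $N=o(n\min\{n,\log G\})$. That result already shows the order of the resolution near zero.

These minimax results hold up to multiplicative constants, and Lin et al. list sharp constants as an open question in their setting. By contrast, Theorems 3 and 4 give exact constants, including in the transition where $n$ is proportional to $\log G$. We are not aware of earlier results of this kind for the endpoint of a binomial mixing distribution, or for a regression function at that endpoint.

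Several of our tools are classical. The extremal property of Gauss quadratures belongs to the theory of moment spaces (Karlin and Studden, 1966), which Mao and Lindsay (2007) and D'Haultfœuille and Rathelot (2017) use to bound functionals of mixtures of counts. The spectral decomposition of binomial sampling is in Derriennic (1981) and Diaconis, Khare and Saloff-Coste (2008). Matching moments on a short interval near zero is an idea we take from Wu and Yang (2019).

Section 2 presents the model. Section 3 covers identification and estimation. Section 4 covers inference and the test. All proofs are in the appendix.

## 2 Setup

**Panel data and potential outcomes.** There are $G$ units and two periods. No unit is treated at period one, and unit $g$ receives the dose $D_g$ at period two. Its potential outcomes are $Y_{g,t}(d)$, and its observed outcomes are $Y_{g,1}=Y_{g,1}(0)$ and $Y_{g,2}=Y_{g,2}(D_g)$. We do not observe $D_g$. Instead, we observe the number $K_g$ of exposed individuals in a sample of size $n$ from unit $g$.

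**Notation.** We omit $g$ when possible. $\Delta$ is the first-difference operator and $E_G$ is the average over the $G$ units. $F$ is the distribution of $D$, and $\underline d(F)$ is the infimum of its support. For a polynomial $Q(x)=\sum_iq_ix^i$ of degree at most $n$, let
$$\widehat Q(k):=\sum_i q_i\binom ki\Big/\binom ni .$$
This is the only function of a $\mathrm{Bin}(n,x)$ variable whose expectation is $Q(x)$ for all $x$. A polynomial is called nonnegative if it is so on $[0,1]$.

### 2.1 Assumptions

**Assumption 1** *(Sampling) Units are i.i.d. and $E|\Delta Y|<\infty$. Given $D$ and the potential outcomes, $K\sim\mathrm{Bin}(n,D)$.*

Assumption 1 is most plausible when exposure and outcomes come from separate data sources. If sample sizes vary across units, one can subsample down to a common $n$.

**Assumption 2** *(Parallel trends across doses) $E[\Delta Y(0)\mid D]=\mu_0$ for some real number $\mu_0$.*

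**Assumption 3** *(Bounded slopes) For a known $M>0$, $|Y_2(d)-Y_2(d')|\le M|d-d'|$ for all $d,d'\in[0,1]$.*

**Assumption 4** *(Bounded variance) For a known $\sigma>0$, $V(\Delta Y\mid D)\le\sigma^2$.*

Assumptions 2 and 3 correspond to Assumptions 4 and 3 in CCDK, who do not need to know $M$. Letting $m(D):=E[\Delta Y\mid D]$, they imply
$$|m(D)-\mu_0|\le MD. \tag{1}$$

### 2.2 Designs

**Design 1** *(HAD with shares) $0<D\le1$.*

Fix $a\ge1$, and let $\nu$ be the distribution with density $ax^{a-1}$ on $(0,1]$.

**Design 1′** *(HAD with a QUG of order $a$) $F$ has a bounded density $u$ with respect to $\nu$, and $u(x)\to u_0>0$ as $x\downarrow0$.*

The case $a=1$ is that of a dose density with a positive limit at zero, which CCDK assume for inference. When $a>1$, the density vanishes at zero. We let $\zeta_a$ be the square of the first positive zero of $J_{a-1}$, so $\zeta_1\approx5.78$ and $\zeta_2\approx14.68$.

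## 3 Nonparametric estimator with sampled doses

### 3.1 Target parameter

Our target is the parameter of CCDK,
$$\mathrm{WAS}:=\frac{E[Y_2(D)-Y_2(0)]}{E[D]}=\frac{E[\Delta Y]-\mu_0}{E[K/n]} .$$
In the last expression, only $\mu_0$ is not a moment of the data. Assumption 3 implies $|\mathrm{WAS}|\le M$.

### 3.2 Identification

Let $p$ be a nonnegative polynomial of degree at most $n-1$. Weighting units by $\widehat p(K)$ amounts, in expectation, to weighting them by $p(D)$. Thus, although $\widehat p(K)$ may be negative, it defines a control group with nonnegative weights on true doses. By (1),
$$\big|E[\widehat p(K)(\Delta Y-\mu_0)]\big|\le M\,E[Dp(D)]=M\,E[\widehat{xp}(K)]. \tag{2}$$
The average dose of that group is identified, so we can minimize it. For $k\ge1$, let
$$\ell_k(F):=\min\left\{\frac{\int xp\,dF}{\int p\,dF}:\ p\text{ nonnegative},\ \deg p\le k-1,\ \int p\,dF>0\right\}. \tag{3}$$
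Let $p^*$ attain the minimum for $k=n$, and define the estimand
$$\theta_n:=\frac{E[\Delta Y]-E[\widehat{p^*}(K)\Delta Y]/E[\widehat{p^*}(K)]}{E[K/n]} .$$
Problem (3) with $k=n$ depends on $F$ only through the distribution of $K$.

**Theorem 1** *Consider Design 1 under Assumptions 1–3.*

1. *(Bounds) $|\mathrm{WAS}-\theta_n|\le M\ell_n(F)/E[D]$.*
2. *(Sharpness) If $(Y_1,Y_2)$ is independent of $K$, every value satisfying that inequality is compatible with the assumptions and the distribution of the data.*
3. *(Size of the bounds) $\ell_n(F)$ is the largest value of $\underline d(H)$ among the dose distributions $H$ that generate the same distribution of $K$ as $F$. It decreases to $\underline d(F)$ as $n\to\infty$. In Design 1′, $\limsup_n n^2\ell_n(F)\le\zeta_a$, and $n^2\ell_n(F)\to\zeta_a$ if $\inf u>0$.*

Using the units with $K=0$ as controls gives similar bounds, with $E[D\mid K=0]$ in place of $\ell_n(F)$. With uniform doses, the two compare as follows.

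| $n$ | 9 | 19 | 39 |
|---|---|---|---|
| Average dose of units with $K=0$ | 0.091 | 0.048 | 0.024 |
| $\ell_n(F)$ | 0.047 | 0.013 | 0.0034 |

### 3.3 Estimation

Treating $K/n$ as the dose creates a bias even with a constant linear effect $\beta$. If $F=\nu$, then
$$E[\Delta Y\mid K]=\mu_0+\beta\frac{K+a}{n+a+1}.$$
Hence, in any linear regression of $\Delta Y$ on $K/n$ whose weights depend only on the counts, the intercept has the bias $\beta a/(n+a+1)$. This is of order $1/n$, whatever the bandwidth.

Fix $\eta\in(0,1]$ and $0<\underline u\le1\le\overline u$. Let $\mathcal P_1$ be the set of distributions that satisfy Assumptions 1–4 and are such that $u=dF/d\nu$ exists, with $u\le\overline u$ on $(0,1]$ and $u\ge\underline u$ on $(0,\eta]$. Let $\mathcal P_2$ be the subset of $\mathcal P_1$ where $|m(D)-\mu_0-\mu_1D|\le MD^2$ for some $\mu_1$. For $s\in\{1,2\}$, let
$$h_s:=\max\left\{G^{-\frac1{2s+a}},\ \frac1{n\log(e+G/n^{2s+a})},\ \frac1{n^2}\right\}.$$

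We run a local polynomial regression whose kernel is itself a polynomial, so that its normal equations can be estimated without bias. Let $\kappa:=\lceil a\rceil+4$ and $I:=\lfloor h_s^{-1/2}/(2\kappa)\rfloor$. The Jackson kernel is the polynomial of degree $\kappa(I-1)$ defined by
$$p(\sin^2\vartheta)=\left(\frac{\sin I\vartheta}{I\sin\vartheta}\right)^{2\kappa}.$$
Let $(\widehat\mu_j)_{0\le j<s}$ solve
$$E_G\big[\widehat{x^ip}(K)\Delta Y\big]=\sum_{j<s}\widehat\mu_j\,E_G\big[\widehat{x^{i+j}p}(K)\big],\qquad0\le i<s .$$
Our estimator $\widehat\theta_s$ is the projection of $(E_G[\Delta Y]-\widehat\mu_0)/E_G[K/n]$ on $[-M,M]$. We set it to zero if $I=0$, if the system is singular, or if $E_G[K]=0$.

**Theorem 2** *Let $s\in\{1,2\}$. There are $c,C>0$, depending only on $(a,M,\sigma,\eta,\underline u,\overline u)$, such that for all $G,n\ge1$,*
$$c\,h_s^{2s}\le\inf_{\widetilde\theta}\sup_{\mathcal P_s}E\big[(\widetilde\theta-\mathrm{WAS})^2\big]\le\sup_{\mathcal P_s}E\big[(\widehat\theta_s-\mathrm{WAS})^2\big]\le C\,h_s^{2s},$$
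*where the infimum is over all estimators.*

The first term in $h_s$ is the usual bandwidth with observed doses. It determines the rate if and only if $G/n^{2s+a}$ is bounded. With $s=2$ and $a=1$, this gives the threshold $G^{1/5}$ announced in the introduction.

## 4 Inference with exact constants

In this section, limits are taken as $G\to\infty$, with $n$ depending on $G$. Unless stated otherwise, the distribution of doses and potential outcomes is fixed.

### 4.1 The lowest dose that the sample can resolve

The control group in Theorem 1 may be too noisy to use, because the variance of $\widehat p(K)$ grows quickly with the degree of $p$. That growth is governed by
$$\psi(x):=(1+x)\log(1+x)+(1-x)\log(1-x),$$
which increases from $0$ to $\log4$ on $[0,1]$. For $t>0$, let
$$N(t):=n\,\psi^{-1}\big(\min\{t/n,\log4\}\big),\qquad\delta(t):=\frac{\zeta_a}{N(t)^2}.$$
$N(t)$ is the degree one can afford if the variance may be inflated by $e^t$, and $\delta(t)$ is the average dose of the best control group of that degree. One has $\delta(t)=\zeta_a/n^2$ if $t\ge n\log4$, and $\delta(t)\sim\zeta_a/(nt)$ if $t=o(n)$. Two values of $t$ matter:
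$$t_0:=\log(G/n^a),\qquad t_1:=\log(G/n^{a+2}).$$
In Design 1′, $e^{t_0}$ is the order of the expected number of units with $K=0$.

For large $n$ and $t$, we define a kernel as follows. Let $J:=(1-t^{-1/2})N(t)$, $b:=\lceil\sqrt J\rceil$ and $k:=\lfloor J-b-a-1\rfloor$. Let $q$ attain $\ell_k(\nu)$ in (3), with $\int q\,d\nu=1$. The proof of Lemma 1 gives $q$ in terms of the zeros of a Jacobi polynomial. We set
$$p_t(x):=(1-x)^bq(x).$$

Our lower bounds require that
$$\inf u>0\quad\text{or}\quad t_0=o(n). \tag{4}$$
Thus, when $n$ is large relative to $\log G$, doses need not cover the whole unit interval.

### 4.2 Confidence interval

For $\gamma>0$ and a polynomial $Q$, define the margin
$$\rho(Q):=\gamma\Big(E_G[\widehat Q(K)^2]^{1/2}+\gamma\max_{0\le i\le n}|\widehat Q(i)|\Big).$$
Let $\gamma^2=8/(\alpha G)$ and $S^2=\sigma^2+M^2$. For a nonrandom, nonnegative polynomial $p$ of degree at most $n-1$, let $\mathrm{CI}(p)$ be the set of $\theta$ such that, for some $\mu$,
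$$\begin{aligned}\big|E_G[\widehat p(K)(\Delta Y-\mu)]\big|&\le M E_G[\widehat{xp}(K)]+S\rho(p)+M\rho(xp),\\ \big|E_G[\Delta Y-\mu-\theta K/n]\big|&\le S\rho(1)+M\rho(x).\end{aligned} \tag{5}$$
These constraints are linear in $(\mu,\theta)$, so $\mathrm{CI}(p)$ is an interval. We denote its length by $|\mathrm{CI}(p)|$.

**Theorem 3** *Fix $\alpha\in(0,1/2)$ and suppose that Assumptions 1–4 hold.*

1. *(Coverage) For all $G$ and $n$, and every distribution in Design 1, $P(\mathrm{WAS}\in\mathrm{CI}(p))\ge1-\alpha$.*
2. *(Length) In Design 1′, if $n\to\infty$ and $t_1\to\infty$,*
$$|\mathrm{CI}(p_{t_1})|\le(2+o_P(1))\frac{M\delta(t_1)}{E[D]} .$$
3. *(Lower bound) In Design 1′, suppose that $n\to\infty$, $t_0\to\infty$, (4) holds, and $(Y_1,Y_2)$ is independent of $D$. For any interval $\mathrm{CI}'$ with the property in Point 1 and any $\varepsilon>0$,*
$$\liminf_{G\to\infty}P\left(|\mathrm{CI}'|\ge(2-\varepsilon)\frac{M\delta(t_0)}{E[D]}\right)\ge1-2\alpha .$$

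One has $1\le\delta(t_1)/\delta(t_0)\le t_0/t_1$, see (A.2). Therefore, the constant in Point 2 cannot be lowered when $\log n=o(\log G)$. If $n=G^\lambda$ with $0<\lambda<1/(a+2)$, the two bounds differ asymptotically by the factor $(1-a\lambda)/(1-(a+2)\lambda)$.

The order $a$ only enters through the choice of $p$. Misspecifying it may lengthen the interval, but does not affect its validity. The margins in (5) rest on Chebyshev's inequality. They are asymptotically negligible in Point 2, but they can be very conservative in samples of moderate size.

### 4.3 Testing the null that there is a QUG

The test of CCDK divides the lowest dose by the gap between the two lowest doses. It cannot be applied to sample shares. In Design 1′ with $t_0\to\infty$, many units have $K=0$ and many have $K=1$, so that gap is zero with probability tending to one, whether or not one drops the zeros.

Instead, we use the fact that $\underline d(F)$ is at most the average dose of any control group. Let $p=p_{t_0}$, compute the margins with $\gamma^2=t_0/G$, and let
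$$\widehat d:=\frac{E_G[\widehat{xp}(K)]+\rho(xp)}{E_G[\widehat p(K)]-\rho(p)},$$
with $\widehat d=\infty$ if the denominator is not positive. The critical region is $W_\varepsilon:=\{\widehat d\ge(1+\varepsilon)\delta(t_0)\}$.

**Theorem 4** *Fix $\varepsilon\in(0,1)$. Suppose that Assumption 1 holds, $n\to\infty$ and $t_0\to\infty$.*

1. *(Size) For every $F$ in Design 1′, $P_F(W_\varepsilon)\to0$.*
2. *(Power above the threshold) $P_H(W_\varepsilon)\ge1-4/t_0$ for every dose distribution $H$ such that $\underline d(H)\ge(1+\varepsilon)\delta(t_0)$.*
3. *(No power below the threshold) Let $F$ be in Design 1′ and suppose that (4) holds. There are dose distributions $F_G$, with the same mean as $F$ and with $\underline d(F_G)\ge(1-\varepsilon)\delta(t_0)$ for large $G$, such that the total variation distance between the laws of $(K_1,\dots,K_G)$ under $F$ and $F_G$ tends to zero.*

Point 3 also covers tests that use the outcomes, since outcomes may be independent of doses. With observed doses and $a=1$, CCDK's test has power against lowest doses of order $1/G$. With sample shares and $\log G\ll n\ll G$, the threshold becomes $\zeta_1/(n\log(G/n))$. To first order, it does not depend on the level $u_0$ of the density at zero.

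The upper and lower bounds meet because both come from a Gauss quadrature. The best control group is a polynomial that vanishes at all the nodes except the smallest. The hardest alternative replaces the dose distribution, or its part near zero, by the quadrature itself.

## 5 Conclusion

When doses are sample shares, a difference-in-differences cannot single out the quasi-untreated units. It can still reweight units to form a control group whose true average dose is small and estimable. Under parallel trends and bounded slopes, the lowest such dose determines the worst-case width of the identified set. For the dose distributions and sample sizes of Section 4, its finite-sample counterpart determines which departures from a QUG are detectable and, when $\log n=o(\log G)$, the length of the best confidence interval. The exact length when $n$ is a power of $G$ remains open, as does a data-driven choice of $a$.

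## Appendix: Proofs

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $(G,n)$. We let $\|Q\|:=\int|Q|\,d\nu$.

### A.1 Preliminary lemmas

The orthonormal polynomials of $\nu$ are $\varphi_j(x)=\sqrt{(2j+a)/a}\,P_j^{(a-1,0)}(1-2x)$, where $P_j^{(\cdot,\cdot)}$ denotes a Jacobi polynomial. As $a\ge1$, Equation (4.1.1) and Theorem 7.32.1 in Szegő (1975) give
$$\sup_{[0,1]}\varphi_j^2=\varphi_j(0)^2=\frac{2j+a}{a}\binom{j+a-1}{j}^2\asymp(j+1)^{2a-1}. \tag{A.1}$$
Since $\psi(x)=\sum_{i\ge1}x^{2i}/(i(2i-1))$, the ratio $\psi(x)/x^2$ increases from $1$ to $\log4$ on $(0,1]$. Hence,
$$\min\{n^2,nt/\log4\}\le N(t)^2\le nt,\qquad N(t')^2\ge(t'/t)N(t)^2\ \text{ for }0<t'\le t. \tag{A.2}$$

**Lemma 1** *Let $F$ be a distribution on $(0,1]$ and $k\ge1$. The minimum in (3) is attained. It equals the maximum of $\underline d(H)$ over the distributions $H$ on $(0,1]$ with the same first $k$ moments as $F$. Moreover, $k^2\ell_k(\nu)\to\zeta_a$.*

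*Proof.* For any admissible $p$ and $H$,
$$\int xp\,dF=\int xp\,dH\ge\underline d(H)\int p\,dF.$$
It therefore suffices to find a pair for which equality holds. Let $w=1$ if $k=2r-1$, and $w=1-x$ if $k=2r$.

If $wF=0$, take $H=F$ and $p=1$. If $wF$ has support points $x_1<\dots<x_{r'}$ with $1\le r'\le r$, take $H=F$ and $p=w\prod_{i\ge2}(x-x_i)^2$.

Otherwise, consider the Gauss quadrature of $wF$. It has nodes $0<x_1<\dots<x_r<1$, which are the zeros of the $r$th orthogonal polynomial of $wF$. Its weights $\omega_i$ are positive, and it is exact up to degree $2r-1$ (Szegő, 1975, Section 3.4). If $k$ is odd, let $H$ be that quadrature.

If $k$ is even, let $H$ put mass $\omega_i/(1-x_i)$ at $x_i$, and put at $1$ the mass needed to reach a total of one. A polynomial of degree at most $2r$ is a constant plus $(1-x)$ times a polynomial of degree at most $2r-1$, so $H$ and $F$ integrate it equally. Applying this to $\prod_i(x-x_i)^2$ shows that the mass at $1$ is nonnegative.

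In both cases, $p=w\prod_{i\ge2}(x-x_i)^2$ has degree $k-1$ and vanishes on the support of $H$, except at $x_1=\underline d(H)$. This gives equality.

When $F=\nu$, $x_1=\sin^2(\vartheta_r/2)$, where $\cos\vartheta_r$ is the largest zero of $P_r^{(a-1,0)}$ or of $P_r^{(a-1,1)}$. By Theorem 8.1.2 in Szegő (1975), $r\vartheta_r\to\sqrt{\zeta_a}$ in both cases. As $k\sim2r$, the last claim follows. ∎

Let $B_i(x):=\binom nix^i(1-x)^{n-i}$ and $\pi_i:=\int B_i\,d\nu$. For a real $J\in(0,n]$, let
$$v(J)^2:=J^{2a}\exp(n\psi(J/n))/G .$$

**Lemma 2**

1. *If $\deg Q+a+1\le J\le n$, then*
$$\frac1G\sum_i\pi_i\widehat Q(i)^2\le Cv(J)^2\|Q\|^2,\qquad\frac1G\max_i|\widehat Q(i)|\le Cv(J)^2\|Q\|.$$
2. *Let $\xi$ be a finite signed measure on $[0,1]$ that integrates all polynomials of degree at most $k$ to zero, and let $X(\xi):=\sum_i(\int B_i\,d\xi)^2/\pi_i$. If $k\ge n$, then $X(\xi)=0$. If $k<n$, then*
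$$X(\xi)\le e^{-n\psi(k/n)}\sum_{j\le n}\Big(\int\varphi_j\,d\xi\Big)^2 .$$
*The last sum is at most $Cn^{2a}$ if $\xi$ is a difference of two probability measures, and at most $\int g^2d\nu$ if $d\xi=g\,d\nu$.*

*Proof.* Let $D\sim\nu$, so that $K\sim\pi$. Define $A:L^2(\nu)\to L^2(\pi)$ by $Af=E[f(D)\mid K]$. Its adjoint is $A^*f=E[f(K)\mid D]$. Given $K$, $D$ is $\mathrm{Beta}(K+a,n-K+1)$, so
$$E[D^j\mid K]=\prod_{i=0}^{j-1}\frac{K+a+i}{n+a+1+i}.$$
Also, $E[K^j\mid D]$ is a polynomial of degree $j$ with leading coefficient $n(n-1)\cdots(n-j+1)$. Thus, for $j\le n$, $A^*A$ maps $x^j$ to $\lambda_jx^j$ plus terms of lower degree, where
$$\lambda_j=\prod_{i=0}^{j-1}\frac{n-i}{n+a+1+i}.$$
As $A^*A$ is self-adjoint, $A^*A\varphi_j=\lambda_j\varphi_j$. The functions $f_j:=A\varphi_j/\sqrt{\lambda_j}$, $0\le j\le n$, are then an orthonormal basis of $L^2(\pi)$, and $A^*f_j=\sqrt{\lambda_j}\varphi_j$. In particular, $\widehat{\varphi_j}=f_j/\sqrt{\lambda_j}$.

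The function $\psi'(x)=\log\frac{1+x}{1-x}$ is increasing. The term $\log\frac{n+a+1+i}{n-i}$ is at least $\psi'(i/n)$, and it is at most $\psi'((i+a+1)/n)$ if $i+a+1<n$. Comparing sums with integrals yields
$$\lambda_{k+1}\le e^{-n\psi(k/n)}\ \text{ if }k<n,\qquad\lambda_j^{-1}\le e^{n\psi(J/n)}\ \text{ if }j+a+1\le J\le n. \tag{A.3}$$

*Point 1.* By the Cauchy–Schwarz inequality and (A.1),
$$\sup Q^2\le CJ^{2a}\int Q^2d\nu\le CJ^{2a}\|Q\|\sup|Q|.$$
Hence $\sup|Q|\le CJ^{2a}\|Q\|$ and $\int Q^2d\nu\le CJ^{2a}\|Q\|^2$. Expanding $Q$ on the $\varphi_j$ and using (A.3),
$$\sum_i\pi_i\widehat Q(i)^2\le Ce^{n\psi(J/n)}J^{2a}\|Q\|^2,$$
which is the first claim.

Next, $\pi_i=a\,n!\,\Gamma(i+a)/(i!\,\Gamma(n+a+1))\ge\pi_0\ge cn^{-a}$. If $n\le n':=\lceil J^2\rceil$, the previous display therefore gives
$$\max_i\widehat Q(i)^2\le Ce^{n\psi(J/n)}J^{4a}\|Q\|^2,$$
and the second claim follows. If $n>n'$, then by uniqueness $\widehat Q(K)$ is the conditional expectation, given $K$, of the unbiased estimator computed on a random subsample of $n'$ individuals. Its maximum absolute value is thus at most that for $n'$. As $n'\psi(J/n')\le\log4$, that maximum is at most $CJ^{2a}\|Q\|$, and the claim follows again.

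*Point 2.* The coefficient of the function $i\mapsto\int B_i\,d\xi/\pi_i$ on $f_j$ is $\int A^*f_j\,d\xi=\sqrt{\lambda_j}\int\varphi_j\,d\xi$. By Parseval's identity,
$$X(\xi)=\sum_{k<j\le n}\lambda_j\Big(\int\varphi_j\,d\xi\Big)^2.$$
The $\lambda_j$ decrease with $j$. We conclude with (A.3), and then with (A.1) or Bessel's inequality. ∎

**Lemma 3** *Let $(K_g,V_g)$ be i.i.d. with $E[V^2\mid K]\le1$. With probability at least $1-2/(G\gamma^2)$,*
$$\big|E_G[\widehat Q(K)V]-E[\widehat Q(K)V]\big|\le\rho(Q).$$

*Proof.* Let $\omega^2:=E[\widehat Q(K)^2]$ and $\overline Q:=\max_i|\widehat Q(i)|$. The variances of $\widehat Q(K)V$ and $\widehat Q(K)^2$ are at most $\omega^2$ and $\overline Q^2\omega^2$. By Chebyshev's inequality, each of
$$\big|E_G[\widehat Q(K)V]-E[\widehat Q(K)V]\big|\le\gamma\omega,\qquad\omega^2\le E_G[\widehat Q(K)^2]+\gamma\overline Q\omega$$
fails with probability at most $1/(G\gamma^2)$. The second inequality implies $\omega\le E_G[\widehat Q(K)^2]^{1/2}+\gamma\overline Q$. ∎

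**Lemma 4**

1. *Let $F_1$ and $F_2$ be distributions on $(0,1]$ such that $dF_1/dF_2$ is bounded and tends to $u_0>0$ at zero. Let $b\to\infty$, and let $q$ be nonnegative polynomials with $\int q\,dF_2=1$ and $l:=\int xq\,dF_2=o(1/b)$. Then $p=(1-x)^bq$ satisfies $\int p\,dF_1\to u_0$ and $\int xp\,dF_1\le(u_0+o(1))l$.*
2. *In Design 1′, let $n\to\infty$, $t\to\infty$, $p=p_t$, and $v_t^2:=t^ae^{t-\sqrt t}n^a/G$. If $G\gamma^2\ge1$ and $\gamma\sqrt G\,v_t\to0$, then*
$$E_G[\widehat p(K)]=u_0+o_P(1),\qquad E_G[\widehat{xp}(K)]\le(u_0+o_P(1))\delta(t),$$
$$\rho(p)=O_P(\gamma\sqrt G\,v_t),\qquad\rho(xp)=o_P(\delta(t)).$$

*Proof. Point 1.* Let $u=dF_1/dF_2$ and $\epsilon\in(0,u_0)$. For large $b$ and all $x\in(0,1]$,
$$(u_0-\epsilon)(1-bx)\le(1-x)^bu(x)\le u_0+\epsilon .$$
The first inequality is trivial for $x>1/b$. For $x\le1/b$, it follows from $u(x)\ge u_0-\epsilon$ and $(1-x)^b\ge1-bx$. The second holds because $u$ is bounded and $(1-x)^b\to0$ uniformly outside any neighborhood of zero. Integrating against $q\,dF_2$ and $xq\,dF_2$ gives the result.

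*Point 2.* Take $J$, $b$, $k$ and $q$ as in the definition of $p_t$. By (A.2), $N(t)\to\infty$, so $k\sim N(t)$. By Lemma 1, $\ell_k(\nu)\sim\delta(t)=o(1/b)$. Point 1 then gives $E[p(D)]\to u_0$ and $E[Dp(D)]\le(u_0+o(1))\delta(t)$. Moreover, $\|p\|\le1$ and $\|xp\|\le\ell_k(\nu)$.

We have $\deg(xp)+a+1\le J\le n$ and $J^2\le nt$. By convexity of $\psi$, $n\psi(J/n)\le t-\sqrt t$. Hence $v(J)\le v_t$. As $P(K=i)\le\pi_i\sup u$, Point 1 of Lemma 2 implies that for $Q\in\{p,xp\}$,
$$E_G[\widehat Q(K)]=E[Q(D)]+O_P(v_t\|Q\|),\qquad\rho(Q)=O_P\big((\gamma\sqrt G\,v_t+\gamma^2Gv_t^2)\|Q\|\big).$$
The four claims follow. ∎

### A.2 Theorem 1

*1. Bounds.* Dividing (2) by $E[p^*(D)]$ gives
$$\left|\frac{E[\widehat{p^*}(K)\Delta Y]}{E[\widehat{p^*}(K)]}-\mu_0\right|\le M\ell_n(F).$$
It remains to divide by $E[D]=E[K/n]$.

*2. Sharpness.* Under independence, $\theta_n=0$. Take any dose distribution $H$ and any $\beta$ with $|\beta|\le M\underline d(H)$. Draw $D\sim H$, and draw $(Y_1,Y_2)$ from its observed law, independently of $D$. Set
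$$Y_1(0)=Y_1,\qquad Y_2(d)=Y_2+\beta(d/D-1), \tag{A.4}$$
and draw $K$ as in Assumption 1. The slope $\beta/D$ is at most $M$ in absolute value, and $E[\Delta Y(0)\mid D]=E[\Delta Y]-\beta$. Thus Assumptions 1–3 hold, and $\mathrm{WAS}=\beta/\int x\,dH$.

Now take the maximizing $H$ of Lemma 1 with $k=n$. The $B_i$ are a basis of the polynomials of degree at most $n$, so two dose distributions generate the same law of $K$ if and only if they share their first $n$ moments. Hence, (A.4) reproduces the law of the data for every $|\beta|\le M\ell_n(F)$, and $\int x\,dH=E[D]$.

*3. Size of the bounds.* The first claim follows from Lemma 1 and the previous paragraph. Lemma 1 also shows that $\ell_n(F)$ is nonincreasing in $n$ and at least $\underline d(F)$. If $\underline d(F)<1$, taking $p=(1-x)^{n-1}$ in (3) gives
$$\ell_n(F)\le\frac{E[D(1-D)^{n-1}]}{E[(1-D)^{n-1}]}\to\underline d(F).$$
The case $\underline d(F)=1$ is trivial.

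In Design 1′, let $b=\lceil\sqrt n\rceil$. Point 1 of Lemma 4, with $(F_1,F_2)=(F,\nu)$ and $q$ attaining $\ell_{n-b}(\nu)$, gives $\ell_n(F)\le(1+o(1))\ell_{n-b}(\nu)\sim\zeta_a/n^2$. If $\inf u>0$, we can exchange $F$ and $\nu$, which gives $\ell_{n+b}(\nu)\le(1+o(1))\ell_n(F)$. ∎

### A.3 Theorem 2

Let $h:=h_s\le1$, $y:=G/n^{2s+a}$ and $L:=\log(e+y)$.

*1. Upper bound.* If $I=0$, then $h\ge c$ and the error is at most $M$, so the bound holds. Suppose that $I\ge1$, so that $h\le I^{-2}\le16\kappa^2h$.

For all $x$, $0\le p(x)\le\min\{1,(I^2x)^{-\kappa}\}$. If $x=\sin^2\vartheta\le I^{-2}$ with $\vartheta\in[0,\pi/2]$, then $I\vartheta\le\pi/2$, so $p(x)\ge(2/\pi)^{2\kappa}$. Let $Q_i:=h^{-a}(x/h)^ip$. As $\kappa>a+3$, $\|Q_i\|\le C$ for $0\le i\le3$. The matrix $\Gamma:=(E[Q_{i+j}(D)])_{0\le i,j<s}$ satisfies, for some $c_0>0$,
$$z'\Gamma z\ge ch^{-a}\int_0^{\eta h}\Big(\sum_iz_i(x/h)^i\Big)^2d\nu=c\int_0^\eta\Big(\sum_iz_ix^i\Big)^2d\nu\ge c_0|z|^2 .$$

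Let $J:=\kappa I$. For $i\le2$, $\deg Q_i+a+1\le J\le h^{-1/2}/2\le n$. Moreover, $n\psi(J/n)\le(\log4)/(4nh)\le L/2$. Since $Gh^{2s+a}\ge\max\{1,y/L^{2s+a}\}\ge c\,e^{L/2}$, we obtain
$$v(J)^2\le e^{L/2}h^{-a}/G\le Ch^{2s}.$$
By Lemma 2, $E[\widehat{Q_i}(K)^2]/G\le Ch^{2s}$ for $i\le2$. In particular, $\widehat\Gamma:=(E_G[\widehat{Q_{i+j}}(K)])_{0\le i,j<s}$ satisfies $E|\widehat\Gamma-\Gamma|^2\le Ch^{2s}$, in operator norm.

Set $\mu_1=0$ if $s=1$. If $s=2$, comparing (1) with the definition of $\mathcal P_2$ near zero shows that $|\mu_1|\le M$. The normal equations read $\widehat\Gamma\,(h^j(\widehat\mu_j-\mu_j))_{j<s}=R$, where
$$R_i:=E_G\big[\widehat{Q_i}(K)(\Delta Y-\mu_0)-h\mu_1\widehat{Q_{i+1}}(K)\big].$$
We have $|E[R_i]|\le Mh^sE[Q_{i+s}(D)]\le Ch^s$. As $E[(\Delta Y-\mu_0)^2\mid K]\le\sigma^2+M^2$, we also have $V(R_i)\le Ch^{2s}$.

Consider the event where $|\widehat\Gamma-\Gamma|\le c_0/2$ and $E_G[K/n]\ge E[D]/2$. Since $E[D]\ge c$ and $1/G\le h^{2s}$, its complement has probability at most $Ch^{2s}$, and the error there is at most $2M$. On the event itself,
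$$|\widehat\theta_s-\mathrm{WAS}|\le C|R|+C\big|E_G[\Delta Y-\mu_0-\mathrm{WAS}\cdot K/n]\big| .$$
The last average has mean zero and variance at most $C/G$. The upper bound follows.

*2. Lower bound.* Let $k:=\lceil h^{-1/2}\rceil$, so that $k\le\min\{n,2h^{-1/2}\}$, and let
$$g:=\frac{\sum_{k<j\le2k}\varphi_j(0)\varphi_j}{\sum_{k<j\le2k}\varphi_j(0)^2}.$$
By (A.1), $|g|\le g(0)=1$ and $\int g^2d\nu\le Ck^{-2a}$. Markov's inequality for polynomials on $[0,1]$, $\sup|Q'|\le2(\deg Q)^2\sup|Q|$, gives $|g'|\le8k^2$ and $|g''|\le64k^4$.

Let $m:=\epsilon k^{-2s}g$, where $\epsilon$ is either $0$ or $\min\{\sigma,M/64\}$. Let $D\sim\nu$ and $Y_1=0$. Given $D$, let $Y_2=\pm\sigma$ with probabilities $(1\pm m(D)/\sigma)/2$, and set
$$Y_2(d)=Y_2+(d-D)\frac{m(D)-m(0)}D .$$
Both distributions belong to $\mathcal P_s$, with $\mu_0=m(0)$. As $\int g\,d\nu=0$, $\mathrm{WAS}=-\epsilon k^{-2s}/E[D]$. The two values of the WAS thus differ by at least $ch^s$.

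The $\chi^2$ divergence between the two laws of $(K,Y_2)$ is $X(m\nu)/\sigma^2$. By Lemma 2, it is zero if $k=n$, and at most $Ch^{2s+a}e^{-1/(nh)}$ otherwise. We check that $G\chi^2\le C$ in each of the three cases defining $h$:

- If $h=n^{-2}$, then $k=n$.
- If $h=G^{-1/(2s+a)}$, then $Gh^{2s+a}=1$.
- If $h=1/(nL)$, then $Gh^{2s+a}e^{-L}\le y/(e+y)\le1$.

The $\chi^2$ divergence between the two laws of the sample is therefore bounded. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) then shows that, under one of the two distributions, any estimator has an error of at least $ch^s$ with probability at least $c$. ∎

### A.4 Theorem 3

*1. Coverage.* Let $V:=(\Delta Y-\mu_0)/S$. By (1) and Assumptions 1 and 4, $E[V^2\mid K]\le1$. Apply Lemma 3 to the four pairs $(p,V)$, $(xp,1)$, $(1,V)$ and $(x,1)$. The four inequalities hold jointly with probability at least $1-8/(G\gamma^2)=1-\alpha$. On that event, (2) implies the first line of (5) with $\mu=\mu_0$. The second line holds with $\theta=\mathrm{WAS}$, because $E[\Delta Y-\mu_0-\mathrm{WAS}\cdot K/n]=0$ and $|\mathrm{WAS}|\le M$.

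*2. Length.* Let $p=p_{t_1}$. If $\mathrm{CI}(p)$ is nonempty and $E_G[\widehat p(K)]$ and $E_G[K]$ are positive, (5) implies
$$|\mathrm{CI}(p)|\le\frac2{E_G[K/n]}\left(\frac{ME_G[\widehat{xp}(K)]+S\rho(p)+M\rho(xp)}{E_G[\widehat p(K)]}+S\rho(1)+M\rho(x)\right).$$
Here, $G\gamma^2=8/\alpha$ and $v_{t_1}=t_1^{a/2}e^{-\sqrt{t_1}/2}/n$. By (A.2), $\delta(t_1)\ge\zeta_a/(nt_1)$, so $v_{t_1}=o(\delta(t_1))$. Likewise, $\rho(1)$ and $\rho(x)$ are $O(G^{-1/2})$, and $G^{-1/2}\le e^{-t_1/2}/n=o(\delta(t_1))$. The result follows from Point 2 of Lemma 4 and $E_G[K/n]=E[D]+o_P(1)$.

*3. Lower bound.* We may assume that $\varepsilon<1$. Take $F_G$ from Point 3 of Theorem 4, proved below, with $\varepsilon/2$ in place of $\varepsilon$. Apply (A.4) with $H=F_G$ and $\beta=\pm M\underline d(F_G)$. This gives two distributions that satisfy Assumptions 1–4, generate the same law of the data, and have $\mathrm{WAS}=\pm M\underline d(F_G)/E[D]$. Under that law, $\mathrm{CI}'$ contains both values with probability at least $1-2\alpha$.

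Outcomes are independent of counts, with the same distribution, under that law and under the true one. The total variation distance between the two laws of the sample is thus that between the laws of the counts, which tends to zero. Finally, $2\underline d(F_G)\ge(2-\varepsilon)\delta(t_0)$ for large $G$. ∎

### A.5 Theorem 4

Throughout, $t:=t_0$, so that $G=n^ae^t$.

*1. Size.* Here, $G\gamma^2=t$ and $G\gamma^2v_t^2=t^{a+1}e^{-\sqrt t}\to0$. By Point 2 of Lemma 4, $\widehat d\le(1+o_P(1))\delta(t)$.

*2. Power above the threshold.* By Lemma 3, with probability at least $1-4/t$, the numerator of $\widehat d$ is at least $\int xp\,dH$ and its denominator is at most $\int p\,dH$. On that event, $\widehat d\ge\underline d(H)$.

*3. No power below the threshold.* Let $\mathsf h^2$ be the squared Hellinger distance between the laws of $K$ under $F$ and $F_G$. The total variation distance in the statement is at most $(G\mathsf h^2)^{1/2}$. The squared Hellinger distance is jointly convex, at most $2$, and at most the $\chi^2$ divergence.

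Choose $\epsilon>0$ such that $(1+\epsilon)^{-2}>1-\varepsilon$. It suffices to construct $F_G$ with the same mean as $F$, such that
$$\underline d(F_G)\ge(1+o(1))(1+\epsilon)^{-2}\delta(t),\qquad G\mathsf h^2\to0 .$$
We give two constructions. If $t=o(n)$, we use the second. Otherwise $\inf u>0$ by (4). We then use the first for the values of $G$ such that $n\le t^2$, and the second for the other values, along which $t=o(n)$.

*(a) Global construction, when $\inf u>0$ and $n\le t^2$.* Let $k:=\min\{n,\lceil(1+\epsilon)N(t)\rceil\}$. Let $F_G$ be the distribution of Lemma 1 that matches the first $k$ moments of $F$ and has $\underline d(F_G)=\ell_k(F)$. By Point 3 of Theorem 1, $\ell_k(F)\sim\zeta_a/k^2$, which gives the first requirement.

If $k=n$, then $\mathsf h=0$. If $k<n$, then $N(t)<n$, so $n\psi(N(t)/n)=t$ and $n\psi(k/n)\ge(1+\epsilon)t$. Since $P_F(K=i)\ge\pi_i\inf u$, Point 2 of Lemma 2 yields
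$$G\mathsf h^2\le CGn^{2a}e^{-(1+\epsilon)t}=Cn^{3a}e^{-\epsilon t}\le Ct^{6a}e^{-\epsilon t}\to0 .$$

*(b) Local construction, when $t=o(n)$.* The factor $n^{3a}$ above may now be too large, so we only modify $F$ near zero. Let $L:=\min\{t^2,\sqrt{nt}\}$ and $\tau:=L/n$. Then $L/t\to\infty$ and $\tau\to0$.

Let $F^\tau$ be the law of $D/\tau$ given $D\le\tau$. Its density with respect to $\nu$ is $u(\tau x)\tau^a/P_F(D\le\tau)$, which tends to one uniformly on $(0,1]$. Let $k:=\lceil(1+\epsilon)\sqrt{Lt}\rceil$. Let $H$ be the distribution of Lemma 1 that matches the first $k$ moments of $F^\tau$ and has $\underline d(H)=\ell_k(F^\tau)$.

Define $F_G$ by keeping $F$ on $(\tau,1]$, and replacing $F^\tau$ by $H$ as the law of $D/\tau$ given $D\le\tau$. This preserves the mean. By (3) and the uniform convergence of the density, $\ell_k(F^\tau)\sim\ell_k(\nu)$. Therefore,
$$\underline d(F_G)=\tau\,\ell_k(F^\tau)\sim\frac Ln\cdot\frac{\zeta_a}{(1+\epsilon)^2Lt}=\frac{\zeta_a}{(1+\epsilon)^2nt}\sim\frac{\delta(t)}{(1+\epsilon)^2}.$$

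It remains to bound $\mathsf h^2$. A $\mathrm{Bin}(n,\tau x)$ variable can be generated by drawing $R\sim\mathrm{Bin}(n,\tau)$, and then a $\mathrm{Bin}(R,x)$ variable. Let $\mathsf h_r^2$ be the squared Hellinger distance between the mixtures of $\mathrm{Bin}(r,x)$ over $x\sim F^\tau$ and over $x\sim H$. By joint convexity,
$$\mathsf h^2\le P_F(D\le\tau)\,E[\mathsf h_R^2]\le C\tau^aE[\mathsf h_R^2].$$
If $r\le k$, then $\mathsf h_r=0$. If $k<r\le(1+\epsilon)L$, we apply Point 2 of Lemma 2 with $r$ in place of $n$. As $dF^\tau/d\nu\ge1/2$ for large $G$, and $\psi(x)\ge x^2$,
$$\mathsf h_r^2\le Cr^{2a}e^{-k^2/r}\le CL^{2a}e^{-(1+\epsilon)t}.$$
Since $E[R]=L$, Chernoff's bound gives $P(R>(1+\epsilon)L)\le e^{-cL}$, with $c$ depending on $\epsilon$. Finally, $G\tau^a=L^ae^t$. Hence,
$$G\mathsf h^2\le CL^{3a}e^{-\epsilon t}+CL^ae^{t-cL}.$$
Both terms tend to zero, because $L\le t^2$ and $L/t\to\infty$. ∎
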